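# Replica Symmetry Breaking in Mismatched Epidemic Inference on Random Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a wrong transmission probability can break replica symmetry in the inference of the patients zero (seeds) of a Susceptible–Infectious epidemic. We work on Erdős–Rényi graphs, sending first the size and then the mean degree $d$ to infinity. The seed probability is of order $d^{-T}$, and of order $\log d$ noisy tests per seed are made at a fixed time $T$. In this regime we compute the free entropy of the posterior for all true and assumed transmission probabilities in $(0,1)$. If more than half of the population is infected at time $T$, every overestimate, however small, produces a glassy phase for an interval of testing rates, whose lower end we determine exactly. A sufficiently strong underestimate produces a glassy phase at all large testing rates. In both phases, two posterior samples have almost identical or almost disjoint sets of false seeds, and the resulting states obey the sampling rule of one-step replica symmetry breaking. In particular, the overlap fails to concentrate at every fixed large $d$. No perturbation is added to the model.

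## I. INTRODUCTION

An observer who traces an epidemic back to its origin must assume a value for the transmission probability, and this value is seldom right. When it is right, general arguments give replica symmetry, at least after a small perturbation of the model [4, 5]. This is the usual justification for Belief Propagation in epidemic inference [2, 3].

Braunstein, Budzynski and Mariani [1] studied the Susceptible–Infectious (SI) model with the cavity method, also for wrong parameters. With the correct seed probability and too large a transmission probability, their equations stopped converging, and they proposed replica symmetry breaking (RSB) as the cause. Later work on RSB in this and related models [6, 7] concerns correct parameters and rests on cavity computations. We know of no proof that the mismatched epidemic posterior breaks replica symmetry.

Here we give such a proof for graphs of large degree, with rare seeds and sparse noisy tests. One explicit decreasing function $\kappa_c(\lambda)$ governs the onset of the transition. It is the testing rate that a correctly informed observer needs to find the seeds of an epidemic of the observed size, if the transmission probability is $\lambda$. An observer who overestimates $\lambda$ may have enough tests according to the assumed model and too few according to the true one. The posterior then condenses on unrelated sets of false seeds. This regime does not include the parameter values simulated in [1].

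The picture resembles that of the random energy model [8] and of random codes decoded at the wrong temperature [9]. In symmetric random factor graphs, condensation is known to coincide with the inference threshold of the planted model [10], and one-step RSB has been proved for regular NAE-SAT [11]. Our Bayes-optimal threshold is the analogue of known results in group testing [12].

Several ideas in the proofs are borrowed. The lower bound on the free entropy adapts the refined second moment method for sparse regression codes [13] and Frieze's use of concentration [14]. The weak form of our thinning inequality is due to Yu [15]. Our study of the weights of the states is in the spirit of [16]. It obtains them by adding one test and continuing analytically in the likelihood of that test.

Section II defines the ensemble, Section III states the results, and Section IV lists open questions. The proofs are in Appendices A–D.

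## II. ENSEMBLE STUDY OF MISMATCHED INFERENCE

### A. The inference problem

*Spreading.* The contact graph has a vertex set $V$ of size $N$, and each edge is present independently with probability $d/N$. Each individual is a seed independently with probability $\gamma$. Each directed edge has an independent delay, equal to $j\ge1$ with probability $\lambda(1-\lambda)^{j-1}$. An individual is infected at time $T$ if some path from a seed reaches it with total delay at most $T$. The true epidemic has parameters $(\gamma_*,\lambda_*)$ and seed set $x^*$.

*Tests.* Individuals $v_1,\dots,v_M$ are chosen independently and uniformly. The result $y_k\in\{0,1\}$ is the indicator that $v_k$ is infected at time $T$, flipped independently with probability $f$.

*Posterior.* The observer knows the graph, $T$ and $f$, and assumes the parameters $(\gamma_I,\lambda_I)$. The posterior probability of a seed set $x\subset V$ is

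$$P_I(x\mid\mathcal O)=\frac1Z\,\gamma_I^{|x|}(1-\gamma_I)^{N-|x|}\,\mathcal L(x). \tag{1}$$

Here $\mathcal L(x)$ is the exact probability of the test results given the seeds $x$, when the delays have parameter $\lambda_I$.

### B. Large-degree ensemble

Fix an integer $T\ge1$ and numbers $f\in(0,\frac12)$, $\lambda_*,\lambda_I\in(0,1)$ and $a,a',\kappa>0$. Set

$$\gamma_*=a\,d^{-T},\quad \gamma_I=a'd^{-T},\quad K=Nd^{-T},\quad L=K\log d^{T},\quad M=(\kappa+o(1))L. \tag{2}$$

There are about $aK$ seeds. We call $\kappa$ the testing rate. The infected fraction at time $T$ tends to $1-e^{-\mu}$, where $\mu=a\lambda_*^T$.

Unless stated otherwise, limits are taken as $d\to\infty$ with $N\ge N_0(d)$, for a sufficiently fast-growing function $N_0$. Thus the thermodynamic limit comes first. Probabilities include both the instance and the posterior samples.

### C. Single-test problem and one-step functional

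Write $\mathrm{Po}_c$ for the Poisson law of mean $c$, and $D(\cdot\|\cdot)$ for relative entropy. A test joined to $n$ seeds by disjoint paths of length $T$, and by no other path of length at most $T$, has the law

$$\psi_\lambda(0|n)=f+(1-2f)(1-\lambda^T)^n,\qquad \psi_\lambda(1|n)=1-\psi_\lambda(0|n).$$

We abbreviate $\psi=\psi_{\lambda_I}$. The limiting law of a true result is $\pi$, with $\pi(0)=f+(1-2f)e^{-\mu}$.

*Critical testing rate.* Let $I(\lambda)$ be the mutual information between $n\sim\mathrm{Po}_{\mu/\lambda^T}$ and $y\sim\psi_\lambda(\cdot|n)$, with $\mu$ held fixed. Define

$$\kappa_c(\lambda)=\frac{\mu}{\lambda^T I(\lambda)}. \tag{3}$$

This function is strictly decreasing. Indeed, $n$ is the sum of a $\mathrm{Po}_\mu$ number of successful transmissions and an independent $\mathrm{Po}_{\mu/\lambda^T-\mu}$ number of failures, and $y$ depends only on the former. Lowering $\lambda$ adds independent noise to $n$, so $I$ is nondecreasing.

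*Functional.* Consider a candidate with $sK$ true seeds and $cK$ false ones, where $s\in[0,a]$ and $c\ge0$. Draw independently $\sigma\sim\mathrm{Po}_s$ and $\sigma'\sim\mathrm{Po}_{a-s}$, and then draw $y\sim\psi_{\lambda_*}(\cdot|\sigma+\sigma')$. Let $\nu_s$ be the law of $\omega=(y,\sigma)$. For $0<m\le1$ put

$$g(y,\sigma)=\frac1m\log\sum_n\mathrm{Po}_c(n)\,\psi(y|\sigma+n)^m,$$

$$\Phi(s,c,m)=-s+\frac{1-m}{m}\,c+\kappa\,\mathbb E_{\nu_s}g,\qquad F(s,c)=\inf_{0<m\le1}\Phi(s,c,m). \tag{4}$$

Define also

$$Q_m(\omega,n)=\nu_s(\omega)\,\mathrm{Po}_c(n)\,\psi(y|\sigma+n)^m e^{-mg(\omega)},\qquad D_m=D(Q_m\|\nu_s\otimes\mathrm{Po}_c).$$

For $c>0$, $D_m$ increases strictly from $D_0=0$, because $\partial_mD_m=m\,\mathbb E\,\mathrm{Var}_{Q_m}(\log\psi\mid\omega)$. Let $m(s,c)=1$ if $\kappa D_1\le c$. Otherwise let $m(s,c)$ be the root of

$$\kappa D_m=c. \tag{5}$$

This function is continuous on $\{c>0\}$. We will see that it attains the infimum in (4).

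### D. One-step replica symmetry breaking

Let $x^1,x^2,\dots$ be independent samples from (1) on the same instance. Write $\hat x=x\setminus x^*$ for the false seeds of $x$, and set

$$c_i=|\hat x^i|/K,\qquad q_{ij}=|\hat x^i\cap\hat x^j|/K.$$

We say that the posterior is **one-step broken** if there are a compact set $\mathcal C\subset(0,\infty)$ and a continuous function $m:\mathcal C\to(0,1)$ such that every limit point of the law of $(c_i,q_{ij})$ has the following properties.

1. Each $c_i$ belongs to $\mathcal C$.
2. For each pair, either $q_{ij}=0$ or $q_{ij}=c_i=c_j$. In the second case the two samples are in the same *state*, of size $c_i$.
3. Given the sizes and overlaps of the first $r$ samples, a state of size $c$ that has been drawn $k\ge1$ times receives sample $r+1$ with probability

$$\frac{k-m(c)}{r}. \tag{6}$$

If $\mathcal C$ is a single point $c$, then (6) is the sampling rule of the Poisson–Dirichlet law $\mathrm{PD}(m,0)$ [17], and $q_{12}$ has the law $m\delta_0+(1-m)\delta_c$.

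## III. RESULTS

All the results concern the ensemble (2). They hold for every $a'$, and in particular when the seed probability is known exactly.

**Theorem 1.** The function $F$ attains its maximum $F_*$ over $[0,a]\times[0,\infty)$, and its set $\mathcal M$ of maximizers is compact. In probability,

$$\frac{\log Z}{L}\to F_*,\qquad \mathrm{dist}\Big(\frac{(|x^1\cap x^*|,\,|\hat x^1|)}{K},\ \mathcal M\Big)\to0 .$$

### A. The Bayes-optimal case

**Theorem 2.** Let $(\gamma_I,\lambda_I)=(\gamma_*,\lambda_*)$. If $\kappa<\kappa_c(\lambda_*)$, then $|x^1\cap x^*|/K\to0$ in probability. If $\kappa>\kappa_c(\lambda_*)$, then $|x^1\triangle x^*|/K\to0$ in probability.

### B. Away from Bayes-optimal conditions

*Overestimating the transmission probability.* An observer could in principle dismiss all positive tests as errors. The following condition excludes this:

$$\sum_y\pi(y)\log\frac{\psi(y|1)}{\psi(y|0)}>0. \tag{7}$$

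It holds for every $\lambda_I$ when $\mu>\log2$, that is, when more than half of the population is infected. In that case the concave function $t\mapsto\pi(1)\log t+\pi(0)\log(1-t)$ is larger at $1-f$ than at $f$, and hence larger on all of $(f,1-f]$ than at $f$. For any $\mu$ and $\lambda_I$, the condition also holds if $f$ is small enough.

**Theorem 3.**

(i) If $\kappa<\min\{\kappa_c(\lambda_*),\kappa_c(\lambda_I)\}$, then $|x^1|/K\to\mu/\lambda_I^T$ and $|x^1\cap x^2|/K\to0$ in probability.

(ii) Let $\lambda_I>\lambda_*$ and assume (7). There is $\kappa_+>\kappa_c(\lambda_*)$ such that the posterior is one-step broken whenever

$$\kappa_c(\lambda_I)<\kappa<\kappa_+ .$$

In this range $\mathcal M=\{0\}\times\mathcal C$, and the parameter in (6) is $m(0,c)$.

The interval in (ii) is nonempty for every $\lambda_I>\lambda_*$. The glassy phase therefore comes arbitrarily close to Bayes-optimal conditions. It also extends beyond $\kappa_c(\lambda_*)$. There the correct posterior finds almost all the seeds, while the mismatched posterior condenses on states that contain almost none.

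*Underestimating the transmission probability.* A second glassy phase persists however large the testing rate is.

**Theorem 4.** There is $\lambda_0>0$, depending on $T,f,a,\lambda_*$, such that for every $\lambda_I<\lambda_0$ and all sufficiently large $\kappa$ the posterior is one-step broken. Here $\mathcal M=\{a\}\times\mathcal C$, and the parameter in (6) is $m(a,c)$.

Each state now contains almost all the true seeds, together with its own set of false ones.

*Fixed degree.* These theorems imply static RSB on sparse graphs in the usual sense.

**Corollary 5.** In the settings of Theorems 3(ii) and 4, there are $\delta>0$ and $d_0$ such that for every fixed $d\ge d_0$,

$$\liminf_{N\to\infty}\ \mathbb E\,\mathrm{Var}\Big(\frac{|x^1\cap x^2|}{N}\ \Big|\ \text{graph and tests}\Big)\ge\delta\,d^{-2T}.$$

*Proof.* By (6), with limiting probability at least $\min_{\mathcal C}m(1-m)/2$, samples 1 and 2 share a state and sample 3 lies in another. The true parts of the three samples agree up to $o(K)$ elements. Hence on this event $|x^1\cap x^2|-|x^1\cap x^3|\ge(\min\mathcal C-o(1))K$. The conditional mean square of this difference is at most four times the conditional variance of $|x^1\cap x^2|$. ∎

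*Learning the parameter.* Let $\kappa<\kappa_c(\lambda_*)$, and let $H$ denote entropy. Appendix D shows that $F_*=-\kappa H(\pi)$ if $\kappa\le\kappa_c(\lambda_I)$, and that $F_*$ is strictly smaller otherwise. So maximum likelihood over a fixed finite list of values containing $\lambda_*$ avoids the glassy phase with high probability. This agrees with the success of parameter learning reported in [1].

## IV. CONCLUSION

For large degree, rare seeds and sparse noisy tests, the transition proposed in [1] for an overestimated transmission probability does occur. Under (7), it begins at the testing rate that would suffice for recovery if the assumed model were true.

Several questions remain open. We have not treated small degrees or noiseless tests. Theorem 3(i) controls the overlap only to leading order in $d$. We have not shown that $\mathcal C$ is always a single point. Finally, Theorem 1 allows maximizers with $0<s<a$, and we have not described the states in that case.

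## Appendix A: From the graph to independent tests

Let $n_v(x)$ be the number of elements of $x$ within distance $T$ of $v$, and put $n_k=n_{v_k}$. Fix $r\ge0$ and $C>0$. A *tuple* $(A,z_1,\dots,z_r)$ consists of a set $A\subset x^*$ and disjoint sets $z_i\subset V\setminus x^*$ with $|z_i|\le CK$. Its sizes are $s=\min(|A|/K,a)$ and $c_i=|z_i|/K$.

We condition on $x^*$, with $|x^*|=(a+o(1))K$. There are $e^{cL+o(L)}$ subsets of $V$ of size $cK$, whereas a set of size $O(K)$ has only $e^{o(L)}$ subsets. We write w.h.p. for "with probability tending to one".

### 1. Neighborhoods of small sets

**Lemma A1.** W.h.p. the graph and the true epidemic have the following properties, uniformly over tuples. Put $X=x^*\cup z_1\cup\dots\cup z_r$.

(i) For a fresh test $(v,y)$, the law of $(y,n_v(A),n_v(z_1),\dots,n_v(z_r))$ is within $o(1)$ of $\nu_s\otimes\mathrm{Po}_{c_1}\otimes\dots\otimes\mathrm{Po}_{c_r}$ in total variation.

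(ii) There is a set of $N-o(N)$ *regular* vertices with two properties. The paths of length at most $T$ from $X$ to a regular $v$ have length exactly $T$ and meet only at $v$. Each edge lies on such paths for at most $(2d)^{T-1}$ regular vertices.

*Proof.* Fix a tuple and $\varepsilon>0$. We obtain the claims with errors $O(\varepsilon)$, except with probability $e^{-\Omega_\varepsilon(dK)}$. This suffices, since there are $e^{O(L)}$ tuples and $L=o(dK)$.

Let $\Gamma_j$ be the set of vertices at distance $j$ from $X$. Reveal these layers in order, along with the true delays of the edges from $\Gamma_j$ to $\Gamma_{j+1}$. Each vertex of $\Gamma_j$ keeps its first $2d$ such edges and discards the rest. The numbers $B$ of these edges at different vertices are independent binomials of mean at most $d$, so $\mathbb Ee^{(B-2d)_+}\le2$. If $|\Gamma_j|=O(Kd^j)$, Markov's inequality shows that at most $\varepsilon Kd^{j+1}$ edges are discarded, with the required probability.

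Call every vertex of $X$ clean. For $1\le j\le T-1$, call a vertex of $\Gamma_j$ clean if it has exactly one neighbor in $\Gamma_{j-1}$, this neighbor is clean, and the edge between them is kept. A clean vertex has a unique shortest path from $X$, whose starting point is its root. Call the vertex fast if all delays on this path equal one.

For $j\le T-2$, the unexplored vertices attach to $\Gamma_j$ independently, each with probability $O(1/d)$. Let $W$ be any of the classes $A,\ x^*\setminus A,\ z_1,\dots,z_r$. Chernoff's bound and induction give the following counts for $j\le T-1$, with errors $O(\varepsilon Kd^j)$:

- $\Gamma_j$ has $|X|d^j$ vertices;
- $|W|d^j$ of them are clean with root in $W$;
- $|W|(\lambda_*d)^j$ of these are fast.

After $\Gamma_{T-1}$ is revealed, $N-O(N/d)$ vertices remain. Their sets of edges to $\Gamma_{T-1}$ are independent and identically distributed. Declare such a vertex regular if all these edges are kept and lead to clean vertices with distinct roots. An edge to an unclean vertex occurs with probability $O(\varepsilon)$. A repeated root occurs with probability $O_d(1/N)$, because a root has at most $(2d)^{T-1}$ clean descendants in $\Gamma_{T-1}$. By Hoeffding's inequality, only $O(\varepsilon N)$ vertices are irregular, except with probability $e^{-\Omega_\varepsilon(N)}$. This gives (ii).

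For each class $W$, count the edges from a remaining vertex $v$ to clean vertices rooted in $W$, separating those that complete a path with all delays equal to one. These counts are independent binomials. Up to $O(\varepsilon)$ they are Poisson, with means $\lambda_*^T|W|/K$ and $(1-\lambda_*^T)|W|/K$. A regular $v$ is infected exactly when a path of the first kind starts in $x^*$. Hoeffding's inequality for the frequencies of these counts gives (i). ∎

From now on we condition on a graph and an epidemic with these properties. A diagonal argument lets us assume them for every fixed $r$ and $C$. The tests are then independent and identically distributed.

### 2. Factorization of the likelihood

Let $\Psi_k(x)\in[f,1-f]$ be the probability of the $k$th result under the assumed model, given the seeds $x$ and the earlier results. Thus $\mathcal L(x)=\prod_k\Psi_k(x)$. Let $\mathbb E_k$ denote the average over test $k$.

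**Lemma A2.** Uniformly in $x$, in $k$ and in the earlier tests,

$$\mathbb E_k\big|\Psi_k(x)-\psi(y_k|n_k(x))\big|=o(1)\quad\text{if }|x|\le CK, \tag{8}$$

$$\mathbb E_k\big|\Psi_k(x)-\psi(y_k|\infty)\big|\le e^{-C\lambda_I^T}+o(1)\quad\text{if }|x|>CK. \tag{9}$$

Moreover, w.h.p. and uniformly over $|x|\le CK$,

$$\log\mathcal L(x)=\sum_k\log\psi(y_k|n_k(x))+o(L). \tag{10}$$

*Proof.* Let $p$ be the product law of the delays under the assumed model. Let $p'$ be their law given $x$ and the earlier results. Its density with respect to $p$ is at most $f^{-M}$.

Take $x_0=x$ for (8). For (9), let $x_0\subset x$ have size $\lfloor CK\rfloor$. For a vertex $v$ that is regular for $x^*\cup x_0$, let $E_v$ be the set of directed edges on its paths.

We use Shearer's inequality for relative entropy [18]: if $p$ is a product law and each coordinate belongs to at most $B$ of the sets $E_v$, then $\sum_vD(p'_{E_v}\|p_{E_v})\le B\,D(p'\|p)$. It gives

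$$\frac1N\sum_vD(p'_{E_v}\|p_{E_v})\le\frac{(2d)^{T-1}M\log(1/f)}{N}=O\Big(\frac{\log d}{d}\Big).$$

By Pinsker's inequality, the $p'$-probability that $x_0$ fails to reach $v$ by time $T$ is $(1-\lambda_I^T)^{n_v(x_0)}$, with an average absolute error $o(1)$. This proves (8). It also proves (9), because $x$ infects everyone that $x_0$ infects and $n_v(x_0)$ is asymptotically $\mathrm{Po}_C$.

The variables $\xi_k=|\log\Psi_k(x)-\log\psi(y_k|n_k(x))|$ are bounded and have conditional mean $o(1)$. Hence $\mathbb Ee^{t\sum_k\xi_k}=e^{o(L)}$ for each fixed $t$. Taking $t$ large, Markov's inequality and a union bound over the $e^{O(L)}$ sets $x$ give (10). ∎

## Appendix B: Free entropy

### 1. Counting configurations

The *profile* of a tuple is $(s,c_1,\dots,c_r,Q)$, where $Q$ is the empirical law of $(y_k,n_k(A),n_k(z_1),\dots,n_k(z_r))$ over the tests. We compactify $\mathbb N$ by adding $\infty$ and use weak convergence, so the space of profiles is compact. The function

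$$\Sigma=\sum_ic_i-\kappa\,D(Q\,\|\,\nu_s\otimes\mathrm{Po}_{c_1}\otimes\dots\otimes\mathrm{Po}_{c_r})$$

is upper semicontinuous. A profile is *admissible* if $\Sigma\ge0$ and its $\omega$-marginal is $\nu_s$.

**Lemma B1.** Let $\mathcal F$ be a closed set of profiles and $U$ a continuous function. W.h.p., the sum of $e^{LU}$ over the tuples with profile in $\mathcal F$ is at most

$$\exp\Big(L\max_{\text{admissible profiles in }\mathcal F}(\Sigma+U)+o(L)\Big).$$

If $\mathcal F$ contains no admissible profile, then w.h.p. there is no such tuple.

*Proof.* Take a profile and a real number $B>\Sigma$. By the variational formula for relative entropy, some continuous $\varphi$ satisfies

$$\sum_ic_i-\kappa\big(\mathbb E_Q\varphi-\log\mathbb Ee^\varphi\big)<B,$$

where the last expectation uses the reference product law. Apply Chernoff's bound to the empirical mean of $\varphi$, using Lemma A1(i), and sum over tuples of nearby sizes. The expected number of tuples in a small neighborhood of the profile is then $o(e^{BL})$.

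In particular, if $\Sigma<0$, some neighborhood is empty w.h.p. The case $r=0$ gives the same conclusion when the $\omega$-marginal is wrong. A finite cover of $\mathcal F$ and Markov's inequality finish the proof. ∎

### 2. Splitting and thinning

Consider a law of $(\omega,n_1,n_2,\dots)$ with $\omega$-marginal $\nu$. Let $D[J]$ be the relative entropy of $(\omega,(n_i)_{i\in J})$ with respect to $\nu\otimes\bigotimes_{i\in J}\mathrm{Po}_{c_i}$. When these quantities are finite, the chain rule gives three facts.

- **(F1)** Replacing $n_1,n_2$ by their sum, and $c_1,c_2$ by their sum, cannot increase the relative entropy. Equality holds exactly when, given $\omega$ and the sum, $n_1$ is binomial with parameter $c_1/(c_1+c_2)$.
- **(F2)** $D[123]+D[1]\ge D[12]+D[13]$.
- **(F3)** $D[1\dots\ell]\ge\sum_iD[i]$, with equality exactly when the $n_i$ are independent given $\omega$.

**Lemma B2.** Let $Q$ have $\omega$-marginal $\nu$ and density $h$ with respect to $\nu\otimes\mathrm{Po}_c$, where $\log h$ is bounded and not identically zero. Keep each of the $n$ points independently with probability $t$. Let $\theta(t)$ be the relative entropy of the resulting law with respect to $\nu\otimes\mathrm{Po}_{tc}$. Then $\theta$ is convex, $\theta(0)=0$, and $\theta(t)<t\,\theta(1)$ for $0<t<1$.

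*Proof.* The thinned law has density

$$h_t(\omega,j)=\sum_n\mathrm{Po}_{(1-t)c}(n)\,h(\omega,j+n),$$

so $\theta$ is continuous. Assign the points to three disjoint groups with probabilities $t,\delta,\delta$. By (F1) and (F2), $\theta(t+2\delta)+\theta(t)\ge2\theta(t+\delta)$. Thus $\theta$ is convex.

If $\theta(t)=t\theta(1)$ at an interior point, then $\theta$ is linear and $\theta(1)=2\theta(\frac12)$. By (F3), the two halves of a fair split are independent given $\omega$. The function $\chi(u)=\mathbb E_Q[(1-u)^n|\omega]$ then satisfies $\chi(u+u')=\chi(u)\chi(u')$ for $u,u'\in[0,\frac12]$. So $Q(\cdot|\omega)$ is Poisson. Since $\log h$ is bounded, its mean must be $c$. This gives $h\equiv1$, a contradiction. ∎

### 3. Proof of Theorem 1

*Variational problem.* Associate with $x$ the tuple $(x\cap x^*,\hat x)$. By (10), if $|x|\le CK$, its contribution to $Z$ is $e^{LU+o(L)}$, where

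$$U=-s-c+\kappa\,\mathbb E_Q\log\psi(y|\sigma+n).$$

For an admissible profile and any $m\in(0,1]$, the definition of $Q_m$ gives

$$\Sigma+U=\Phi(s,c,m)-\frac{1-m}{m}\,\Sigma-\frac\kappa m\,D(Q\|Q_m). \tag{11}$$

Both subtracted terms are nonnegative. Both vanish for $m=m(s,c)$ and $Q=Q_m$. Hence the maximum of $\Sigma+U$ over admissible profiles of sizes $(s,c)$ equals $F(s,c)$, and is attained only at this $Q_m$. We call this profile *optimal* when $(s,c)\in\mathcal M$.

*Large sets.* Put $\pi_c(y)=\sum_n\mathrm{Po}_c(n)\psi(y|n)$, $c_I=\mu/\lambda_I^T$ and $F_\infty=\kappa\sum_y\pi(y)\log\psi(y|\infty)$. Then

$$\Phi(0,c,1)=\kappa\sum_y\pi(y)\log\pi_c(y). \tag{12}$$

The only critical point of (12) is its maximum at $c_I$, where $\pi_c=\pi$ and the value is $-\kappa H(\pi)$. Beyond $c_I$ it decreases strictly to $F_\infty$. Since $D_1\le\log(1/f)$, we have $m(0,c)=1$ for large $c$. Therefore $\sup_cF(0,c)>F_\infty$.

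On the other hand, $F(s,c)\le\Phi(s,c,1)$, which tends to $F_\infty-s$ uniformly in $s$ as $c\to\infty$. As $F$ is upper semicontinuous, $\mathcal M$ is nonempty and compact.

For $|x|>CK$, (9) gives

$$\mathbb E\,\frac{\mathcal L(x)}{\prod_k\psi(y_k|\infty)}\le\big(1+e^{-C\lambda_I^T}/f+o(1)\big)^M.$$

The denominator is $e^{LF_\infty+o(L)}$ w.h.p. Average over the prior and apply Markov's inequality. For $C$ large enough, these sets contribute at most $e^{L(F_*-\delta)}$ w.h.p., for some $\delta>0$.

*Upper bound.* Lemma B1 now gives $Z\le e^{LF_*+o(L)}$. It also gives a strictly smaller exponent for every closed set of profiles that contains no optimal one. It remains to show that $Z\ge e^{LF(s,c)-o(L)}$ w.h.p. for each $(s,c)$.

*Lower bound.* Fix $A\subset x^*$ of size $(s+o(1))K$ and put $\omega_k=(y_k,n_k(A))$. For $c=0$, the single set $A$ suffices, by the law of large numbers.

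For $c>0$, let $h$ be the density of $Q=Q_{m(s,c)}$, and let $h_t$ and $\theta$ be as in Lemma B2. Then $\kappa\theta(t)\le tc$. Let $\mathcal Z$ be the family of subsets of $V\setminus x^*$ of size $\lfloor cK\rfloor$. For $z\in\mathcal Z$, let $Y_z$ be the product $\prod_kh(\omega_k,n_k(z))$ divided by its mean. This mean is $e^{o(L)}$ by Lemma A1(i). Let $Y$ be the average of $Y_z$ over $\mathcal Z$.

Define a law $\tilde{\mathbb P}$ by choosing $z$ uniformly and then drawing the tests with density $Y_z$. Given $z$, the tests are still independent. Their marginal density is $Y$. We claim that

$$Y\le e^{o(L)}\quad\text{w.h.p. under }\tilde{\mathbb P}. \tag{13}$$

Condition on $z$, and group the sets $z'\in\mathcal Z$ according to $z_0=z'\cap z$. Put $t=|z_0|/|z|$. We need three estimates.

1. The proportion of $\mathcal Z$ in the group of $z_0$ is at most $e^{-tcL+o(L)}$.
2. W.h.p., $\prod_kh_t(\omega_k,n_k(z_0))\le e^{M\theta(t)+o(L)}\le e^{tcL+o(L)}$ for all $z_0\subset z$. This follows from Lemma A1(i), Hoeffding's inequality, and a union bound over $e^{o(L)}$ subsets.
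3. The $\tilde{\mathbb P}$-mean of $\prod_k h(\omega_k,n_k(z'))/h_t(\omega_k,n_k(z_0))$ is $e^{o(L)}$. Indeed, by Lemma A1(i), $n_k(z'\setminus z)$ is asymptotically $\mathrm{Po}_{(1-t)c}$ and independent of $(\omega_k,n_k(z_0),n_k(z))$. The bounded tilt by $h(\omega_k,n_k(z))$ preserves this.

The exponents in 1 and 2 cancel. Summing over $z_0$ and using 3 with Markov's inequality proves (13).

Call a set in $\mathcal Z$ typical if its empirical means of $\log h$ and $\log\psi$ are within $o(1)$ of their $Q$-means. Choose the tolerance so that the planted $z$ is typical w.h.p. under $\tilde{\mathbb P}$. Let $Y'$ be the part of $Y$ coming from typical sets. Then

$$\tilde{\mathbb P}\big(z\text{ typical},\,Y'<\tfrac12\big)=\mathbb E\big[Y';\,Y'<\tfrac12\big]\le\tfrac12 .$$

So $\tilde{\mathbb P}(Y'\ge\frac12)\ge\frac12-o(1)$. By (13), $\mathbb P(Y'\ge\frac12)\ge e^{-o(L)}$.

When $Y'\ge\frac12$, there are at least $e^{L(c-\kappa\theta(1))-o(L)}$ typical sets, and therefore

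$$Z_0:=\sum_{z\in\mathcal Z}d^{-T|A\cup z|}\prod_k\psi(y_k|n_k(A\cup z))\ge e^{LF(s,c)-o(L)}. \tag{14}$$

Changing one test changes $\log Z_0$ by at most $\log(1/f)$. By the bounded differences inequality, a deviation of $\varepsilon L$ from its mean has probability $e^{-\Omega_\varepsilon(L)}$. Since (14) has probability at least $e^{-o(L)}$, it must hold w.h.p., with a larger $o(L)$ term. Finally, $Z\ge Z_0e^{-o(L)}$ by (10). ∎

We have also shown that the profile of a posterior sample approaches the set of optimal profiles.

## Appendix C: States of the posterior

**Proposition C1.** Suppose that $\mathcal M=\{s_0\}\times\mathcal C$, with $s_0\in\{0,a\}$ and $0\notin\mathcal C$.

(i) If $\kappa D_1<c$ on $\mathcal M$, then $q_{12}\to0$ in probability.

(ii) If $m(s_0,c)<1$ on $\mathcal M$, then the posterior is one-step broken, with $m(c)=m(s_0,c)$.

Let $A_0=\emptyset$ if $s_0=0$, and $A_0=x^*$ if $s_0=a$. The true part of a sample differs from $A_0$ by $o(K)$ elements. In an admissible profile, a component of size zero has count zero. So Lemma B1 shows that changing $o(K)$ seeds affects the counts at only $o(M)$ tests, uniformly. We may therefore use $A_0$ as the true part in all profiles of samples.

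### 1. Overlap gap

Let $\mathcal B$ be the compact set of profiles with $r=2$ obtained from optimal profiles by splitting $n$ binomially, with any parameter in $[0,1]$.

Apply Lemma B1 to the tuples $(x\cap x^*,z_0,\hat x\setminus z_0)$ with $z_0\subset\hat x$, evaluating $U$ after merging the last two sets. By (F1), admissible profiles satisfy $\Sigma+U\le F_*$, with equality only on $\mathcal B$. Since $Z=e^{LF_*+o(L)}$, w.h.p. *every* split of a posterior sample has its profile within $o(1)$ of $\mathcal B$.

For two samples, consider the tuple

$$(A_0,\ \hat x^1\cap\hat x^2,\ \hat x^1\setminus\hat x^2,\ \hat x^2\setminus\hat x^1),$$

whose last three sizes we write as $b,\ c-b,\ c'-b$. Each such tuple corresponds to $e^{o(L)}$ pairs $(x^1,x^2)$. By the previous paragraph and compactness, we need only consider profiles whose $(1,2)$ and $(1,3)$ marginals lie in $\mathcal B$.

For such a profile, let $U$ and $U'$ belong to the two samples, and let $\theta$ be the function of Lemma B2 for the first. Then $D[1]=\theta(b/c)$, and (F2) gives

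$$\Sigma+U+U'\le2F_*+\kappa\theta(b/c)-b. \tag{15}$$

We have $\kappa\theta(1)\le c$. By Lemma B2, the right side of (15) is below $2F_*$ unless $b=0$, or $b=c$ and $\kappa\theta(1)=c$. The same holds with the samples exchanged.

Apply Lemma B1 and divide by $Z^2$. This proves (i), and properties 1 and 2 of Section II D. Being in the same state is an equivalence relation, by the triangle inequality for symmetric differences.

### 2. Distinct states are independent at a test

Assume now that $m<1$ on $\mathcal M$. By (5), every optimal profile has $\Sigma=0$.

Take $\ell$ samples in distinct states, and delete the $o(K)$ false seeds that occur in more than one of them. Every limit of the resulting joint profile is admissible. Since its one-sample marginals are optimal,

$$0\le\Sigma=\sum_ic_i-\kappa D[1\dots\ell]\le\sum_i\big(c_i-\kappa D[i]\big)=0.$$

So equality holds in (F3). The tests are exchangeable, so the average of the empirical law is also the law seen at the last test. Given the sizes and the value $\omega=(y,\sigma)$ of that test, its counts $j_1,\dots,j_\ell$ therefore have limiting law proportional to

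$$\prod_{i\le\ell}\mathrm{Po}_{c_i}(j_i)\,u_i^{m_i},\qquad u_i=\psi(y|\sigma+j_i),\quad m_i=m(s_0,c_i). \tag{16}$$

### 3. Adding one test

We compute the same law in a second way. Draw $x^1,x^2,\dots$ from the posterior given only the first $M-1$ tests. The overlap gap holds for it as well. Put $\omega=(y_M,n_M(A_0))$ and $j_i=n_M(\hat x^i)$. Pass to a subsequence along which the law of $(c_i,q_{ii'},j_i,\omega)$ converges, both for these samples and for samples from the full posterior.

The present samples are independent of the last test. Apply Lemma A1(i) to the cells of the Venn diagram of finitely many $\hat x^i$. In the limit, given all sizes and overlaps:

- $\omega$ has the law $\nu_{s_0}$;
- $j_i$ is constant on each state;
- its values on different states are independent $\mathrm{Po}_{c_i}$ variables, independent of $\omega$.

By (8), the last test multiplies the weight of $x^i$ by $u_i+o(1)$.

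Let $\mathcal D$ be the event that samples $1,\dots,\ell$ lie in distinct states. By exchangeability, these states have limiting frequencies $w_1,\dots,w_\ell$, and the limit

$$R=\lim_{n\to\infty}\frac1n\sum_{i\le n}u_i\,\mathbf 1\{\text{sample }i\text{ is in none of these states}\}$$

exists. Given $\mathcal D$, $\mathbf c=(c_1,\dots,c_\ell)$ and $\omega$, the vector $(j_1,\dots,j_\ell)$ is independent of $(w_1,\dots,w_\ell,R)$.

The normalizing factor of the reweighting converges, jointly with the other variables, to $\sum_{i\le\ell}w_iu_i+R$. Indeed, an average over $n$ further samples approximates it with mean square error at most $1/n$. It is at least $f$, so we may pass to the limit in ratios.

Now take $r$ samples from the full posterior. Consider the event that they form a prescribed partition into $\ell$ states, with multiplicities $k_1,\dots,k_\ell$ and counts $j_1,\dots,j_\ell$ at the last test. With respect to the law of $(\mathbf c,\omega)$ restricted to $\mathcal D$, this event has limiting density

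$$\prod_i\mathrm{Po}_{c_i}(j_i)\,u_i^{k_i}\ \ \mathbb E\left[\frac{\prod_iw_i^{k_i-1}}{(\sum_iw_iu_i+R)^r}\ \middle|\ \mathcal D,\mathbf c,\omega\right]. \tag{17}$$

### 4. Analytic continuation

Define

$$J(u)=\mathbb E\Big[\Big(\sum_iw_iu_i+R\Big)^{-\ell}\ \Big|\ \mathcal D,\mathbf c,\omega\Big].$$

Since $\sum_iw_i+R\ge f$, this function is analytic when all $\mathrm{Re}\,u_i>0$. Compare (17), with all $k_i=1$, to (16). For almost every $(\mathbf c,\omega)$ we get

$$J(u)=\text{const}\cdot\prod_iu_i^{m_i-1} \tag{18}$$

whenever every $u_i$ belongs to $\{\psi(y|\sigma+j):j\ge0\}$.

Since $0<\lambda_I<1$, this set is infinite and accumulates at $f$ or $1-f$. The identity theorem, applied one variable at a time, extends (18) to all positive $u$. Applying $\prod_i(-\partial_{u_i})^{k_i-1}$ to (18) shows that (17) equals its value at $k_1=\dots=k_\ell=1$, multiplied by

$$\frac{(\ell-1)!}{(r-1)!}\prod_i(1-m_i)(2-m_i)\cdots(k_i-1-m_i).$$

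This factor does not depend on $\omega$ or on the counts, so we can sum over them. Raising $k_i$ by one multiplies it by $(k_i-m_i)/r$. This is (6), and Proposition C1 is proved. ∎

## Appendix D: Analysis of the functional

### 1. Derivatives and a comparison

On $\{c>0\}$ the minimizer $m(s,c)$ is continuous. By the envelope theorem, $F$ has the same partial derivatives as $\Phi$ at this minimizer. Put $\Delta(y,\sigma)=g(y,\sigma+1)-g(y,\sigma)$. Differentiating the Poisson weights gives

$$m\,\partial_cF=1-m+\kappa\,\mathbb E_{\nu_s}\big[e^{m\Delta}-1\big]=1-m+\kappa\Big(\frac{\mathbb E_{Q_m}n}{c}-1\Big), \tag{19}$$

$$\partial_sF=-1+\kappa\,\mathbb E^+\Delta. \tag{20}$$

Under $\mathbb E^+$, the result $y$ is drawn from $\psi_{\lambda_*}(\cdot|\sigma+\sigma'+1)$.

Let $I_s=D(\nu_s\|\pi\otimes\mathrm{Po}_s)$. The law $\nu_s$ is a thinning of $\nu_a$. By Lemma B2, $I_s/s$ is nondecreasing and

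$$I_s\le s/\kappa_c(\lambda_*),\quad\text{with strict inequality for }0<s<a. \tag{21}$$

Take the maximizing profile at $(s,c)$ and treat all its seeds as false: replace $(s,c,\sigma,n)$ by $(0,s+c,0,\sigma+n)$. This leaves $U$ unchanged. By the chain rule and (F1), it changes $\Sigma$ by at least $s-\kappa I_s$. Hence

$$F(0,s+c)\ge F(s,c)+s-\kappa I_s\qquad\text{whenever }\kappa I_s\le s. \tag{22}$$

By (21) and (22), all maximizers have $s=0$ when $\kappa<\kappa_c(\lambda_*)$.

### 2. Proof of Theorem 2

The first claim follows from the last observation and Theorem 1. For the second, Gibbs' inequality gives

$$F(s,c)\le\Phi(s,c,1)\le-\kappa H(\pi)+\kappa I_s-s.$$

As $\lambda_I=\lambda_*$, the second inequality is an equality exactly when $c=a-s$. If $\kappa>\kappa_c(\lambda_*)$, then by (21) the right side is largest only at $s=a$. Both inequalities are equalities at $(a,0)$. So $\mathcal M=\{(a,0)\}$. ∎

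### 3. Proof of Theorem 3

Put $F_0=\max_cF(0,c)$. At $(0,c_I)$ we have $D_1=I(\lambda_I)$.

If $\kappa\le\kappa_c(\lambda_I)$, then $m(0,c_I)=1$. By (12), $F_0=-\kappa H(\pi)$, attained only at $c_I$. Under the hypotheses of (i) we also have $\kappa D_1<c_I$, so Theorem 1 and Proposition C1(i) prove (i).

Let $\kappa>\kappa_c(\lambda_I)$. Then $m(0,c_I)<1$, so (11) and (12) give $F_0<-\kappa H(\pi)$. Assume (7), and let $c$ maximize $F(0,\cdot)$.

- We have $c>0$. Indeed, the admissible law $\pi\otimes\mathrm{Po}_c$ gives $F(0,c)\ge\kappa\,\mathbb E\log\psi(y|n)$. This lower bound equals $F(0,0)$ at zero, and has a positive derivative there by (7).
- We have $m(0,c)<1$. Otherwise $c$ would be a critical point of (12), so $c=c_I$, contradicting $m(0,c_I)<1$.

By Proposition C1(ii), it remains to show that all maximizers of $F$ have $s=0$. We know this for $\kappa<\kappa_0:=\kappa_c(\lambda_*)$, and must extend it slightly beyond $\kappa_0$.

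At $\kappa=\kappa_0$, (22) gives $F(a,c)\le F_0$ for every $c$. Suppose that equality holds. Then the merged profile of size $a+c$ maximizes $F(0,\cdot)$, and equality holds in (F1). So $\sigma$ is binomial given $\sigma+n$, with parameter $a/(a+c)$. Since $\mathbb E\sigma=a$, the merged count has mean $a+c$. By (19), stationarity forces $m=1$, which we have just excluded. Hence $F(a,c)<F_0$ for every $c$.

The function $F$ is upper semicontinuous in $(s,c,\kappa)$, the value $F_0$ is lower semicontinuous in $\kappa$, and large $c$ is uniformly suboptimal. So for some $\eta\in(0,a)$, no maximizer has $s\ge a-\eta$ when $\kappa$ is close to $\kappa_0$. For $0<s\le a-\eta$, (21) gives

$$\kappa I_s/s\le\kappa I_{a-\eta}/(a-\eta)<1$$

when $\kappa$ is close to $\kappa_0$. These values of $s$ are excluded by (22). This proves (ii). ∎

### 4. Proof of Theorem 4

Let $E(s,c)$ be the mean of $\log\psi(y|\sigma+n)$ under $\nu_s\otimes\mathrm{Po}_c$. As $\lambda_I\to0$,

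$$E(0,c_I)\to-H(\pi),\qquad \max_sE(s,0)\to\pi(0)\log(1-f)+\pi(1)\log f<-H(\pi).$$

The first limit holds because $(1-\lambda_I^T)^n\to e^{-\mu}$ in probability. Also $F_\infty/\kappa<-H(\pi)$. Choose $\lambda_0$ so that $E(0,c_I)$ exceeds both $\max_sE(s,0)$ and $F_\infty/\kappa$ for all $\lambda_I<\lambda_0$. Fix such a $\lambda_I$.

Admissible profiles have relative entropy at most $c/\kappa$. By Pinsker's inequality, $F/\kappa\to E$ uniformly on compact sets as $\kappa\to\infty$. For large $c$ we have the bound $F\le\Phi(s,c,1)$ from Appendix B. It follows that, for large $\kappa$, all maximizers lie in a fixed compact subset of $\{c>0\}$.

On this subset $D_m$ is bounded above and below by positive multiples of $m^2$. By (5), $m$ is of order $\kappa^{-1/2}$ at every maximizer, and in particular $m<1$. Setting (19) to zero then gives $\mathbb E_{\nu_s}\Delta=O(m)$.

Since $\Delta(1,\sigma)>0>\Delta(0,\sigma)$, the difference

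$$\mathbb E^+\Delta-\mathbb E_{\nu_s}\Delta=\mathbb E\Big[\big(\psi_{\lambda_*}(1|\sigma+\sigma'+1)-\psi_{\lambda_*}(1|\sigma+\sigma')\big)\big(\Delta(1,\sigma)-\Delta(0,\sigma)\big)\Big]$$

is positive. It is bounded away from zero on the compact subset, including in the limit $m\to0$. By (20), $\partial_sF>0$ at every maximizer when $\kappa$ is large. Hence $s=a$, and Proposition C1(ii) applies. ∎
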